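# When Weak Temporal Coupling Cannot Be Replaced by Backward Value Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis function weights for a finite-horizon Markov decision process (MDP) can be fitted backward in time, as in least squares Monte Carlo (LSM), or jointly. The weakly time-coupled approximation (WTCA) of Soheili, Nadarajah, and Yang fits them jointly while linking only neighboring stages. We ask whether this last link can be removed. We measure the worst-case gap of the resulting information-relaxation bound over instances with $T$ stages whose basis approximates present values within $\varepsilon$, with exact expectations. Our lower bounds cover every deterministic backward pass that chooses its fit from the Bellman targets seen so far, whatever its loss function. On the three-mode transition graph of an ethanol plant, every such pass has an instance with at most 97 exogenous states per stage and gap at least $(\varepsilon/8)(25/24)^{T-3}$. On that instance WTCA has gap at most $2\varepsilon$. For projects with a fixed number $d$ of irreversible phases and an abandonment option, the best such pass has worst-case gap $\Theta(T^{d/2}\varepsilon)$, and LSM attains this order. The worst-case gap of WTCA is $\Theta(T\varepsilon)$ on all these graphs. WTCA therefore loses to LSM for optimal stopping, ties in order at two phases, and beats every such pass from three phases on.

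**Key words:** Markov decision processes, least squares Monte Carlo, temporal coupling, information relaxation, lower bounds

## 1. Introduction

Many financial and real options are Markov decision processes (MDPs) with a few operating modes and a large exogenous market state. A Bermudan option is alive or exercised. A development project passes through several phases and can be abandoned. An ethanol plant is operational, mothballed, or abandoned. The modes can be enumerated, so basis functions are needed only for the dependence on the market.

Least squares Monte Carlo (LSM) fits the weights of these functions in one backward pass (Tsitsiklis and Van Roy 2001, Glasserman and Yu 2004, Nadarajah et al. 2017). Approximate linear programming (de Farias and Van Roy 2003) and pathwise optimization (PO; Desai et al. 2012) fit all stages together. Soheili, Nadarajah, and Yang (2026), henceforth SNY, give a joint formulation in which each term of the objective involves two adjacent stages. They call it the weakly time-coupled approximation (WTCA).

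SNY motivate joint fitting by the accumulation of errors in LSM. In their experiments, WTCA weights give tighter information-relaxation bounds than LSM weights, but their theorems do not compare the two. Could a better backward rule match WTCA, so that even weak coupling is unnecessary? And how good is the bound computed from WTCA weights?

We answer both questions in the worst case over rewards, exogenous chains, and bases with approximation error $\varepsilon$. Expectations are exact throughout. Our contributions are the following.

- **Exponential Lower Bound for Backward Recursion.** With the three modes of the ethanol plant, every deterministic backward regression scheme amplifies $\varepsilon$ exponentially in the horizon $T$, in both its upper bound and its policy. The scheme may use any loss or regularizer, fit all modes together, and remember every regression it has run. With many modes, the base of the exponential tends to 2, which is optimal.

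- **Sharp Exponents for Irreversible Transitions.** With a fixed number $d$ of irreversible phases and an abandonment option, the best such scheme has gap $\Theta(T^{d/2}\varepsilon)$. Least squares attains this order.

- **Sharp Analysis of WTCA Weights.** The information-relaxation bound computed from WTCA weights has worst-case gap $\Theta(T\varepsilon)$, already for optimal stopping. We also give a reweighted WTCA whose greedy policy loses $O(T^2\varepsilon)$ for a fixed number of modes.

Our work relates to two streams of research.

The first analyzes regression methods for options. For stopping problems, Tsitsiklis and Van Roy (2001) obtain a $\sqrt T$ error bound when the regression uses the true law of the state, and show that other laws can cause exponential growth. Desai et al. (2012) prove a square-root guarantee for PO in stopping problems. Bayer et al. (2022) analyze regression for general finite-action control. Special bases, such as cell indicators, make regression nonexpansive and hence stable (Gordon 1995, Aïd et al. 2014). We show that for general bases, the true exogenous law no longer ensures stability once there are three modes.

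The second studies fitted value iteration in reinforcement learning. Divergence of least squares is classical (Tsitsiklis and Van Roy 1996). Perdomo et al. (2023) characterize its stability in off-policy evaluation and separate it from a fixed-point method. Wang et al. (2021), Foster et al. (2022), and Amortila et al. (2023) prove lower bounds for all estimators, in settings where the data do not determine the answer well. Our bounds cover all fitting rules, yet hold on small instances where every mode is fitted under the true exogenous law and a linear program performs well. We know of no earlier separation of this kind, or of the exponent $d/2$.

Section 2 states the model, §3 treats backward recursion, §4 treats WTCA, and §5 concludes. Proofs appear in the Electronic Companion.

## 2. Finite-Horizon Markov Decision Processes

The stages are $t=0,\dots,T-1$. The exogenous state $w_t$ is a Markov chain on finite sets $\mathcal W_t$, with $\mathcal W_0$ a singleton. It has law $\mu_t$ with full support, and $P_tf(w)=\mathbb E[f(w_{t+1})\mid w_t=w]$. None of our upper bounds depends on $|\mathcal W_t|$.

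The endogenous state, or *mode*, lies in a finite set $\mathcal X$. In mode $x$, the decision maker chooses the next mode $x'\in N(x)$ and receives $r_t(x,x',w_t)$. Mode $0$ represents abandonment: it is absorbing and earns nothing. We assume $\{x,0\}\subseteq N(x)$ for all $x$, and the initial mode is $x_0\ne0$. Rewards are present values, so the discount factor is absorbed in $r_t$. We use three transition graphs.

- The *three-mode plant* has modes $\mathsf O,\mathsf M,0$, with $N(\mathsf O)=N(\mathsf M)=\mathcal X$. This is the ethanol graph in SNY.
- The *$n$-regime plant* has $n$ nonzero modes, each with $N(x)=\mathcal X$.
- The *$d$-phase project* has modes $0,\dots,d$, with $N(j)=\{j,j-1,0\}$ for $j\geq 1$ and $x_0=d$. The case $d=1$ is optimal stopping.

Write $V_t(x)$ for the function $w\mapsto V_t(x,w)$. The optimal values satisfy $V_T^*=0$ and
$$V_t^*(x)=\max_{x'\in N(x)}\{r_t(x,x')+P_tV^*_{t+1}(x')\}.$$

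The stage-$t$ basis spans a space $L_t$ of functions on $\mathcal W_t$ that contains the constants. We call the stage *complete* if $L_t$ contains all functions. An approximation $\hat V$ has $\hat V_t(x)\in L_t$, $\hat V_t(0)=0$, and $\hat V_T=0$. Put
$$\varepsilon_t=\max_x\min_{\ell\in L_t}\|V_t^*(x)-\ell\|_\infty .$$
An instance, including its bases, is *$\varepsilon$-approximable* if $\varepsilon_t\le\varepsilon$ for every $t$.

An approximation yields the information-relaxation upper bound of Brown et al. (2010),
$$U(\hat V)=\mathbb E\max_{x_1,\dots,x_T}\sum_{t=0}^{T-1}\Big[r_t(x_t,x_{t+1},w_t)+P_t\hat V_{t+1}(x_{t+1})(w_t)-\hat V_{t+1}(x_{t+1},w_{t+1})\Big],$$
where the maximum is over feasible mode paths. This is the PO objective evaluated at $\hat V$, and it is the bound that SNY report for each method. The approximation also yields a greedy policy, which maximizes $r_t(x,x')+P_t\hat V_{t+1}(x')$. We define
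$$\mathrm{Gap}=U(\hat V)-V_0^*(x_0),\qquad \mathrm{Loss}=V_0^*(x_0)-\text{value of the greedy policy}.$$

## 3. Removing Temporal Coupling by Backward Recursion

We define backward schemes in §3.1. We then treat reversible transitions in §3.2 and irreversible ones in §3.3.

### 3.1. A Unified Framework for Backward Schemes

Given $\hat V_{t+1}$, the stage-$t$ *target* is
$$Y_t(x)=\max_{x'\in N(x)}\{r_t(x,x')+P_t\hat V_{t+1}(x')\}.$$
LSM sets $\hat V_t(x)=\Pi_tY_t(x)$, where $\Pi_t$ is the orthogonal projection onto $L_t$ in $L^2(\mu_t)$.

**Definition 1 (Backward Schemes).** A backward scheme is a deterministic procedure that fixes $\hat V_{T-1},\dots,\hat V_0$ in that order. It knows $T$, $\varepsilon$, the transition graph, and all marginals and bases. It is of one of two kinds.

1. In a *regression scheme*, $\hat V_t$ is an arbitrary function of $Y_t,\dots,Y_{T-1}$. Its *effective horizon* is $H=T$.
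2. In a *one-stage scheme*, $\hat V_t$ is an arbitrary function of $(r_t,P_t,\hat V_{t+1})$, except that $\hat V_t=Y_t$ at complete stages. Its effective horizon is $H=\lfloor T/2\rfloor+1$.

The first kind includes weighted, ridge, lasso, quantile, and minimax regression of the target. The second kind has no memory beyond $\hat V_{t+1}$, but sees the entire model of the current stage. LSM is of both kinds.

The lower bounds with $H=\lfloor T/2\rfloor+1$ also hold for the form of LSM that regresses before maximizing (see §EC.2). We do not cover regression on realized cash flows (Longstaff and Schwartz 2001), or methods that enlarge the basis as they run (Bayer et al. 2022).

### 3.2. Exponential Error Growth with Reversible Transitions

**Theorem 1.** *Fix $\varepsilon>0$ and a backward scheme with effective horizon $H\ge4$.*

*(a) On the three-mode plant, there is an $\varepsilon$-approximable instance with $|\mathcal W_t|\le97$, and with $\varepsilon_t=0$ at all stages but one, on which*
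$$\min\{\mathrm{Gap},\mathrm{Loss}\}\ge\frac{\varepsilon}{8}\Big(\frac{25}{24}\Big)^{H-3}.$$

*(b) On the $2m$-regime plant with $m\ge3$, there is an $\varepsilon$-approximable instance with $|\mathcal W_t|\le2m+1$ on which*
$$\min\{\mathrm{Gap},\mathrm{Loss}\}\ge\frac{\varepsilon}{2m}\Big(2-\frac2m\Big)^{H-3}.$$

*Conversely, on every graph, minimax regression has $\max\{\mathrm{Gap},\mathrm{Loss}\}\le2^{T+1}\varepsilon$ on all $\varepsilon$-approximable instances.*

The factor $25/24$ comes from twelve equally likely exogenous states. Suppose that in each state some next-stage mode carries an error of size one. Each current mode can inherit that error by moving there, or avoid it by abandoning. We arrange the inherited errors as below. We also choose a basis that cannot represent their mean over the twelve states, so regression subtracts it.

| Number of states | Inherited errors of the two modes | After regression |
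|---|---|---|
| 5 | $(1,\,1)$ | $(1,\,3/4)$ |
| 5 | $(-1,\,0)$ | $(-1,\,-1/4)$ |
| 2 | $(0,\,-1)$ | $(0,\,-5/4)$ |

The larger error in a state now has average size $25/24$, and the step can be repeated. To defeat all other fitting rules, we permute the twelve states in a way the target does not reveal. Any departure from least squares then has mean zero.

Discounting does not remove the effect when the discount factor $\gamma$ is near one. For regression schemes, the only misspecified stage in (a) is the last. If its error is measured in current value, the growth factor becomes $25\gamma/24$, which exceeds one for $\gamma>0.96$.

### 3.3. Polynomial Error Growth with Irreversible Transitions

**Theorem 2.** *Consider the $d$-phase project, and let $\varepsilon>0$.*

*(a) For every backward scheme with $H\ge2d+2$, there is an $\varepsilon$-approximable instance with $|\mathcal W_t|=O(\sqrt H)$ on which*
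$$\min\{\mathrm{Gap},\mathrm{Loss}\}\ge\frac{\varepsilon}{4}\Big(\frac{H-2}{72d}\Big)^{d/2}.$$

*(b) If $T\ge d$, LSM has $\mathrm{Gap}\le4d\,\varepsilon\,(\mathrm eT/d)^{d/2}$ on every $\varepsilon$-approximable instance. For $d=1$, it has $\mathrm{Gap}\le4\varepsilon\sqrt T$.*

Each additional phase thus costs a factor of order $\sqrt T$, and no other fitting rule improves the exponent. The proof of (b) extends the Pythagorean recursion of Tsitsiklis and Van Roy (2001) and uses Doob's inequality as in Desai et al. (2012).

## 4. The Accuracy of Weak Time Coupling

We analyze upper bounds in §4.1 and policies in §4.2, and compare the methods in §4.3.

### 4.1. Upper Bounds from WTCA Weights

Define the largest Bellman residual at stage $t$ by
$$\Delta_t=\max_{x\in\mathcal X}\{Y_t(x)-\hat V_t(x)\},$$
where only $x=x_0$ is used at $t=0$. WTCA minimizes
$$F(\hat V)=\hat V_0(x_0)+\sum_{t=0}^{T-1}\mathbb E\,\Delta_t .$$
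SNY restrict the weights to a set large enough to be inactive, so we leave them unconstrained. Their Proposition 2(b) shows that passing from $F$ to $U$ at the optimal weights can only tighten the bound. The next result shows that, in the worst case, this step gains at most a constant factor.

**Theorem 3.** *Let $T\ge3$ and $\varepsilon>0$.*

*(a) On every instance, every WTCA minimizer has $\mathrm{Gap}\le F(\hat V)-V_0^*(x_0)\le2\sum_t\varepsilon_t$.*

*(b) On every graph, there is an $\varepsilon$-approximable instance with $|\mathcal W_t|\le6$ and $\dim L_t\le2$ on which every WTCA minimizer has $\mathrm{Gap}\ge\varepsilon(T-2)/16$.*

*(c) On the three-mode plant, there is an $\varepsilon$-approximable instance on which every $\hat V$ has $\mathrm{Gap}=(T-1)\varepsilon$.*

Part (a) follows the usual argument for approximate linear programming. It gives WTCA a gap of at most $2\varepsilon$ on the instances of Theorem 1(a), whatever the horizon. By (c), no way of choosing weights improves WTCA's worst case on the three-mode plant by more than a factor of two.

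### 4.2. Policies from a Reweighted WTCA

Theorem 3 makes no claim about policies. For these we adapt the state-relevance weights of de Farias and Van Roy (2003) and minimize
$$F^+(\hat V)=\sum_{t=1}^{T-1}\mathbb E\Big[\sum_{x\in\mathcal X}\hat V_t(x,w_t)+|\mathcal X|\,t\,\Delta_t\Big].$$
Each term is convex and involves at most two adjacent stages, so $F^+$ is weakly coupled in the sense of SNY.

**Proposition 1.** *On every $\varepsilon$-approximable instance, every minimizer of $F^+$ has $\mathrm{Loss}\le|\mathcal X|\,T^2\varepsilon$.*

With Theorem 1, this gives an exponential separation for policies as well.

### 4.3. Model Selection by Transition Structure

The table lists the worst case of $\mathrm{Gap}/\varepsilon$ as $T\to\infty$, for fixed $d$.

| | Stopping | Two phases | $d\ge3$ phases | Three-mode plant |
|---|---|---|---|---|
| Best backward scheme | $\Theta(\sqrt T)$ | $\Theta(T)$ | $\Theta(T^{d/2})$ | $2^{\Theta(T)}$ |
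| WTCA | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |

The two applications in SNY lie at opposite ends. On the ethanol graph, no backward scheme can match WTCA's guarantee. For stopping, LSM has the better guarantee, so the advantage of WTCA in their Bermudan experiments does not extend to all stopping instances. These are worst-case statements and do not predict performance under a particular price model.

## 5. Conclusion

SNY reduce temporal coupling from the whole horizon to two stages. We have shown that on the three-mode plant, and on projects with at least three phases, replacing this coupling by a backward scheme worsens the order of the worst-case gap. For stopping, the ranking is reversed. The exact growth rate for three modes remains open, as do the corresponding questions for cash-flow regression and for multiple-exercise options without abandonment.

---

# Electronic Companion

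Section EC.1 records two identities. Section EC.2 reduces lower bounds for backward schemes to a linear recursion. Sections EC.3 and EC.4 prove Theorems 1 and 2, and §EC.5 proves the results of §4.

## EC.1. Notation

Let $[n]=\{1,\dots,n\}$ and $e_t=\hat V_t-V_t^*$. Define the regret of a transition and the martingale increment of the error by
$$\rho_t(x,x')=V_t^*(x)-r_t(x,x')-P_tV_{t+1}^*(x')\ge0,$$
$$D_{t+1}(x)=e_{t+1}(x,w_{t+1})-P_te_{t+1}(x)(w_t).$$
Substituting $\hat V=V^*+e$ into $U$ and telescoping gives
$$\mathrm{Gap}=\mathbb E\max_{x_1,\dots,x_T}\sum_{t=0}^{T-1}\big[-\rho_t(x_t,x_{t+1},w_t)-D_{t+1}(x_{t+1})\big].\tag{EC.1}$$
Telescoping along the greedy path gives
$$\mathrm{Loss}=\mathbb E\sum_{t=0}^{T-1}\rho_t(x_t,x_{t+1},w_t).\tag{EC.2}$$
If $x_{t+1}$ is determined by $w_0,\dots,w_t$, then $\mathbb E D_{t+1}(x_{t+1})=0$.

## EC.2. From Error Patterns to Hard Instances

An *error pattern* specifies the following for each $t=2,\dots,H-1$:

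- a finite set $\Omega_t$ partitioned into blocks, with $A_t$ the operator that averages over each block;
- for $t<H-1$, a Markov kernel $K_t$ from $\Omega_t$ to $\Omega_{t+1}$ that maps the uniform law to the uniform law;
- for each $x\ne0$, successors $\sigma_t(x,\omega)\in N(x)$, and a function $\eta_t(x,\cdot)$ that is constant on blocks with $|\eta_t|\le\varepsilon$.

Set $y_t(0,\cdot)=0$ and $g_{H-1}=0$. For $x\ne0$, define backward in $t$
$$g_t(x,\omega)=\sum_{\omega'}K_t(\omega,\omega')\,y_{t+1}(\sigma_t(x,\omega),\omega'),\qquad y_t=g_t-A_tg_t+\eta_t.\tag{EC.3}$$
The *size* $\alpha$ of the pattern is the average of $|y_2(x_0,\cdot)|$ over $\Omega_2$.

**Lemma EC.1.** *For every error pattern and every backward scheme with effective horizon $H$, there is an $\varepsilon$-approximable instance with $\min\{\mathrm{Gap},\mathrm{Loss}\}\ge\alpha/4$. It has at most $2\max_t|\Omega_t|+1$ exogenous states per stage. The number of stages with $\varepsilon_t>0$ is at most the number of $t$ with $\eta_t\ne0$.*

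**Proof.** We average over random instances, in the manner of Yao (1977). Steps 1–4 treat regression schemes, for which $H=T$.

*Step 1: States and bases.* For $t\ge2$, let $\mathcal W_t=\{\pm1\}\times\Omega_t$ with the uniform law. Let $L_t$ consist of the functions $\ell$ such that $\ell(1,\cdot)-\ell(-1,\cdot)$ sums to zero on every block. This space contains the constants. Let $\mathcal W_1=\mathcal W_2\cup\{*\}$, with mass $1/2$ on $*$ and the remaining mass uniform. Make stages 0 and 1 complete, and fix a basis of each $L_t$.

For $t\ge2$, draw independent uniform permutations $\pi_t$ of $\Omega_t$ that map each block to itself. The chain moves from $(s,i)$ to $(s,i')$ with probability $K_t(\pi_ti,\pi_{t+1}i')$. From $w_1=*$, the state $w_2$ is uniform. Otherwise $w_2=w_1$. The marginals are as declared, whatever the permutations.

*Step 2: Rewards for $t\ge2$.* Suppose the stages after $t$ have been built and the scheme has been run on them. Put $G_{H-1}=0$ and, for $t<H-1$,
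$$G_t(x,s,\omega)=\sum_{\omega'}K_t(\omega,\omega')\,e_{t+1}\big(\sigma_t(x,\omega),(s,\pi_{t+1}^{-1}\omega')\big).$$
Define
$$Z_t(x,(s,i))=\big(A_tG_t(x,s,\cdot)\big)(i)-s\,\eta_t(x,i).$$
Both $G_t$ and $Z_t$ depend only on the permutations $\pi_u$ with $u>t$.

In mode $x\ne0$ and state $w=(s,i)$, designate the successor $x'=\sigma_t(x,\pi_ti)$. Give it the reward
$$r_t(x,x',w)=Z_t(x,w)-P_t\hat V_{t+1}(x')(w).$$
Give the other successors rewards so low that they are strictly worse under both $\hat V_{t+1}$ and $V_{t+1}^*$. Since $P_te_{t+1}(x')(w)=G_t(x,s,\pi_ti)$, we obtain
$$Y_t=Z_t,\qquad V_t^*(x,(s,i))=Z_t(x,(s,i))-G_t(x,s,\pi_ti).\tag{EC.4}$$
For each $s$, the function $V_t^*(x,(s,\cdot))+s\eta_t(x,\cdot)$ sums to zero on every block. Hence $\varepsilon_t\le\|\eta_t\|_\infty$.

*Step 3: The mean error.* Define
$$\bar e_t(x,\omega)=\tfrac12\sum_{s=\pm1}s\,e_t(x,(s,\pi_t^{-1}\omega)),\qquad \bar G_t(x,\omega)=\tfrac12\sum_{s=\pm1}s\,G_t(x,s,\omega).$$
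Then $\bar G_t$ is obtained from $\bar e_{t+1}$ by the first formula in (EC.3). By (EC.4),
$$\bar e_t(x,\omega)=(\bar G_t-A_t\bar G_t+\eta_t)(x,\omega)+\tfrac12\sum_{s=\pm1}s\,\hat V_t(x,(s,\pi_t^{-1}\omega)).$$

The targets $Z_t,\dots,Z_{H-1}$ are independent of $\pi_t$, so $\hat V_t$ is too. The point $\pi_t^{-1}\omega$ is uniform on the block of $\omega$. Since $\hat V_t(x)\in L_t$, the last term has mean zero. Backward induction gives $\mathbb E_\pi\bar e_t=y_t$.

By Jensen's inequality, some choice of permutations makes the average of $|\bar e_2(x_0,\cdot)|$ at least $\alpha$. Fix that choice. The triangle inequality, applied to each pair of states $(\pm1,i)$, gives
$$\mathbb E\,|e_2(x_0,w_2)-c|\ge\alpha\qquad\text{for all }c\in\mathbb R.\tag{EC.5}$$

*Step 4: Stages 1 and 0.* Let $u(w)=e_2(x_0,w)$ on $\mathcal W_2$ and $u(*)=0$. Set
$$r_1(x_0,x_0)=-P_1V_2^*(x_0)-u/2,\qquad r_1(x_0,0)=0.$$
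Make every other successor of $x_0$ strictly worse than both, under $\hat V_2$ and $V_2^*$. After the scheme has chosen $\hat V_1$, choose stage-0 rewards that make staying in $x_0$ strictly best under $\hat V_1$ and $V_1^*$. All remaining rewards at these two stages are zero.

At $w_1\ne*$, staying has true value $-u/2$ and estimated value $u/2$, while abandoning has value zero. The greedy policy therefore has regret $|u|/2$. By (EC.2) and (EC.5), $\mathrm{Loss}\ge\alpha/4$.

At $w_1=*$, both actions have zero regret. In (EC.1), follow an optimal policy, except that at $w_1=*$ we stay exactly when $D_2(x_0)<0$. This path has zero regret. Its increments at stages other than 2 have mean zero, and $D_2=0$ when $w_1\neq *$. By (EC.5),
$$\mathrm{Gap}\ge\tfrac12\cdot\tfrac12\,\mathbb E\,\big|e_2(x_0,w_2)-\mathbb Ee_2(x_0,w_2)\big|\ge\alpha/4.$$

*Step 5: One-stage schemes.* Replace each stage $t\ge2$ by consecutive stages $t^-$ and $t^+$, both with state space $\mathcal W_t$. This gives $2H-2$ stages. If $T$ is odd, append a final stage with one exogenous state and zero rewards.

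Stage $t^+$ is complete. It has the kernel and rewards of Steps 1 and 2, with $(t+1)^-$ as its next stage. Thus $\hat V_{t^+}=Z_t$, and $V^*_{t^+}$ is given by (EC.4).

Stage $t^-$ has the space $L_t$ and the identity kernel. Staying earns zero. Changing mode incurs a constant penalty, large enough that staying is strictly best under $\hat V_{t^+}$ and $V^*_{t^+}$. This penalty can be chosen from $Z_t$ and $G_t$ alone.

Everything the scheme sees at $t^-$ is then independent of $\pi_t$, and (EC.4) holds at $t^-$. Steps 3 and 4 apply to the stages $t^-$ without change. ∎

Consider the instance of Step 5 built for LSM. If the penalties are large enough, the recursion $\hat V_t(x)=\max_{x'}\{r_t(x,x')+\Pi_tP_t\hat V_{t+1}(x')\}$ returns the same $\hat V$ as LSM. Indeed, both return the target at complete stages and the projection of $Z_t$ at $t^-$. This proves the remark in §3.1.

## EC.3. Reversible Transitions

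**Proof of Theorem 1.**

*Part (a).* For $2\le t\le H-2$, let $\Omega_t=\{\mathsf O,\mathsf M\}\times\{\pm1\}\times[12]$ and $\eta_t=0$. Write $\omega=(c,z,i)$. The blocks fix $(c,z)$. Let $c'$ be the nonzero mode other than $c$.

The following table defines a function $u(x,\omega)$, a leading mode $l(\omega)$, and a sign $\tau(\omega)$. Pairs list the values at modes $(c,c')$. The block average of $u$ is $z(0,1/4)$, which gives the column for $v=u-A_tu$.

| $i$ | $u$ | $v$ | $l$ | $\tau$ |
|---|---|---|---|---|
| 1–5 | $z(1,1)$ | $z(1,3/4)$ | $c$ | $z$ |
| 6–10 | $z(-1,0)$ | $z(-1,-1/4)$ | $c$ | $-z$ |
| 11–12 | $z(0,-1)$ | $z(0,-5/4)$ | $c'$ | $-z$ |

Group the 48 points into four classes according to $(l,\tau)$. Each class contains five points of the first type, five of the second, and two of the third. The average of $v(l,\cdot)$ over class $(l,\tau)$ is therefore
$$\tau\,\frac{5+5+2\cdot\frac54}{12}=\frac{25}{24}\,\tau .$$

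For $t<H-2$, let $K_t$ move to a uniform point of the current class. For $t\le H-2$, let $\sigma_t(x,\omega)=l(\omega)$ if $u(x,\omega)\ne0$, and $\sigma_t(x,\omega)=0$ otherwise. Every nonzero entry of $u(\cdot,\omega)$ equals $\tau(\omega)$. Hence $y_{t+1}=av$ implies $g_t=\frac{25}{24}au$ and $y_t=\frac{25}{24}av$.

To start the recursion, let $\Omega_{H-1}=\{\pm1\}$ with singleton blocks, $\sigma_{H-1}=0$, and $\eta_{H-1}(x,\tau)=\varepsilon\tau$. Let $K_{H-2}$ send $\omega$ to $\tau(\omega)$. All the kernels preserve uniformity. We get $g_{H-2}=\varepsilon u$, and so
$$y_2=(25/24)^{H-4}\,\varepsilon v.$$
The mode $x_0$ leads on half of $\Omega_2$. Thus $\alpha\ge\frac{\varepsilon}{2}(25/24)^{H-3}$, and Lemma EC.1 gives (a).

*Part (b).* Label the nonzero modes $(k,\tau)\in[m]\times\{\pm1\}$. Let $\Omega_t=[m]$, with identity kernels. Put $u((k,\tau),i)=\tau$ if $i=k$, and $-\tau$ otherwise. Let $\sigma_t(x,i)=(i,u(x,i))$.

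At $t=H-1$, use singleton blocks and $\eta=\varepsilon u$. At earlier stages, use a single block and $\eta=0$. Subtracting from $u$ its average gives
$$v((k,\tau),i)=2\tau\,(\mathbf 1_{\{i=k\}}-1/m).$$
Since $u((i,\tau),i)=\tau$, we have $y_{H-2}=\varepsilon v$. Since $v((i,\tau),i)=(2-2/m)\tau$, each further step multiplies $y$ by $2-2/m$. The average of $|v(x_0,\cdot)|$ is $(2/m)(2-2/m)$. Thus $\alpha=(2\varepsilon/m)(2-2/m)^{H-3}$, and Lemma EC.1 gives (b).

*Upper bound.* We have $\|Y_t-V_t^*\|_\infty\le\|e_{t+1}\|_\infty$. A best uniform fit therefore satisfies $\|\hat V_t-Y_t\|_\infty\le\varepsilon+\|e_{t+1}\|_\infty$. It follows that $\|e_t\|_\infty\le\varepsilon+2\|e_{t+1}\|_\infty$, and so $\|e_t\|_\infty\le(2^{T-t}-1)\varepsilon$.

Both $|D_{t+1}|$ and the stage-$t$ greedy regret are at most $2\|e_{t+1}\|_\infty$. Summing in (EC.1) and (EC.2) gives the bound $2^{T+1}\varepsilon$. ∎

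## EC.4. Irreversible Transitions

**Proof of Theorem 2.**

*Part (a).* Let $k=\lfloor\sqrt{(H-2)/(2d)}\rfloor\ge1$. Each $\Omega_t$ is the disjoint union of two copies of $\{\pm1\}\times[2k]$, and all kernels are the identity. Unless stated otherwise, $\sigma=0$ and $\eta=0$.

We describe the steps in backward order. The first $H-2-2dk^2$ steps are idle and leave $y=0$. They are followed by $d$ rounds of $2k^2$ steps. In each round, one copy is the source $S$ and the other is the receiver $R$. The copies exchange roles between rounds.

We claim that after round $j$, mode $j$ has $y(j,(z,i))=za_j$ on the receiver, where
$$a_j\ge2\varepsilon(k/3)^j.\tag{EC.6}$$

Consider a round $j\ge2$. At its start, $y(j,\cdot)=0$, and $y(j-1,\cdot)$ takes each of the values $\pm a_{j-1}$ at $2k$ points of $S$. Devote $k$ consecutive steps to each $i\in[2k]$. In these steps use the following blocks and successors.

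- For $z=\pm1$, the block $B_z$ contains $(z,i)\in R$ and $k$ source points of each sign. The blocks $B_1$ and $B_{-1}$ are disjoint and cover $S$. The other blocks are the pairs $\{(1,i'),(-1,i')\}\subseteq R$ with $i'\ne i$.
- Mode $j-1$ stays on $S$ and abandons on $R$.
- Mode $j$ stays on $R$. On $S\cap B_z$, it moves to $j-1$ at the $k$ points where $y(j-1,\cdot)=-za_{j-1}$, and abandons at the others.

All block averages of $g(j-1,\cdot)$ vanish, so $y(j-1,\cdot)$ is unchanged on $S$. The values of $y(j,\cdot)$ on $R$ remain odd in $z$, so they are unchanged on the pairs.

Write $y(j,(z,i))=zb$ at the active receiver points. The average of $g(j,\cdot)$ on $B_z$ is $z(b-ka_{j-1})/(2k+1)$. One step therefore maps
$$b\longmapsto b+\frac{ka_{j-1}-b}{2k+1}.$$
Starting from $b=0$, after $k$ steps we reach
$$a_j=ka_{j-1}\Big[1-\Big(1+\frac1{2k}\Big)^{-k}\Big]\ge\frac{k\,a_{j-1}}3,$$
because $(1+1/(2k))^k\ge3/2$.

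In round 1, use the same blocks. Let mode 1 stay on $R$ and abandon on $S$, and set $\eta(1,\cdot)=z\varepsilon$ on $B_z$. The step becomes $b\mapsto b-b/(2k+1)+\varepsilon$. This is the previous recursion with $(2k+1)\varepsilon$ in place of $ka_{j-1}$, so $a_1\ge2k\varepsilon/3$. This proves (EC.6).

The last receiver is half of $\Omega_2$, so $\alpha\ge\varepsilon(k/3)^d$. Since $k^2\ge(H-2)/(8d)$, Lemma EC.1 gives (a) with at most $16k+1$ states per stage.

*Part (b).* Let $q_{t,j}=\mathbb E\,e_t(j,w_t)^2$ and $m_{t,j}=\mathbb E\,D_t(j)^2$. The decomposition
$$e_t(j)=\Pi_t\big(Y_t(j)-V_t^*(j)\big)+\big(\Pi_tV_t^*(j)-V_t^*(j)\big)$$
is orthogonal, and its second term has norm at most $\varepsilon$. Since $e_{t+1}(0)=0$, we have pointwise
$$|Y_t(j)-V_t^*(j)|^2\le|P_te_{t+1}(j)|^2+|P_te_{t+1}(j-1)|^2.$$
Also $\mathbb E|P_te_{t+1}(j)|^2=q_{t+1,j}-m_{t+1,j}$. Therefore
$$q_{t,j}+m_{t+1,j}\le\varepsilon^2+q_{t+1,j}+q_{t+1,j-1}.$$

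Put $C_j(n)=\sum_{i=1}^j\binom ni$, so that $C_j(n+1)=1+C_j(n)+C_{j-1}(n)$ for $j\ge1$. Backward induction gives
$$q_{t,j}+\sum_{u>t}m_{u,j}\le\varepsilon^2C_j(T-t).$$

A feasible path occupies mode $j$ during a single interval. Hence the terms $-D_u(j)$ contribute at most $2\max_t|\sum_{u\le t}D_u(j)|$ to (EC.1). Doob's $L^2$ inequality yields
$$\mathrm{Gap}\le4\sum_{j=1}^d\Big(\sum_um_{u,j}\Big)^{1/2}\le4d\,\varepsilon\sqrt{C_d(T)}.$$
Finally, $C_d(T)\le(\mathrm eT/d)^d$ for $T\ge d$, and $C_1(T)=T$. ∎

## EC.5. Weakly Time-Coupled Approximations

**Proof of Theorem 3.**

*Part (a).* After telescoping, the sum defining $U$ equals $\hat V_0(x_0)$ plus the Bellman residuals along the path. Each residual is at most $\Delta_t$, so $U\le F$, as in Proposition 2(b) of SNY.

A best uniform approximation of $V^*$ has $\Delta_t\le\varepsilon_t+\varepsilon_{t+1}$, with $\varepsilon_T=0$. Hence $\min F\le V_0^*(x_0)+2\sum_t\varepsilon_t$.

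*Part (b).* Let $n=T-1$, $k=\lceil n/2\rceil$, and $a=\varepsilon/2$. For $1\le t\le n$, let $w_t=(z,\xi_t)$. The variable $z$ is drawn once and takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The $\xi_t$ are independent fair signs, independent of $z$. Let
$$L_t=\mathrm{span}\{1,\psi\},\qquad\psi(z,\xi)=z+(1-z^2)\,\xi/k.$$

At stage 0, staying in $x_0$ and abandoning both earn zero. At later stages, staying in $x_0$ earns $az$. Abandoning from any other mode earns zero. Every other transition from a nonzero mode earns $-3an$.

Then $V_t^*(x_0)=a(n-t+1)z$ for $t\ge1$, and all other optimal values vanish. The function $a(n-t+1)\psi$ has error at most $an/k\le\varepsilon$, so the instance is $\varepsilon$-approximable.

Write $\hat V_t(x_0)=c_t+b_t\psi$, with $b_{n+1}=c_{n+1}=0$, and put $h_t=a+b_{t+1}-b_t$. For $t\ge1$, the residual of staying in $x_0$ is
$$\delta_t=c_{t+1}-c_t+h_tz-b_t(1-z^2)\,\xi_t/k.$$
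Mode 0 has residual zero, so $\Delta_t\ge(\delta_t+|\delta_t|)/2$. By symmetry, $\mathbb E|\delta_t|\ge\frac12(|h_t|+|b_t|/k)$. Also $\hat V_0(x_0)+\Delta_0\ge\max\{c_1,0\}\ge c_1/2$. The constants telescope, leaving
$$4F\ge\sum_{t=1}^n\big(|h_t|+|b_t|/k\big).$$

Let $\lambda_t=\min\{t/k,1\}$. Summation by parts gives $\sum_t\lambda_th_t=a\sum_t\lambda_t-\sum_{t\le k}b_t/k$. Therefore
$$4F\ge a\sum_t\lambda_t+\sum_t(|h_t|-\lambda_th_t)+\frac1k\sum_{t\le k}(|b_t|-b_t)+\frac1k\sum_{t>k}|b_t|.$$
The last three sums have nonnegative terms. The choice $c_t=0$, $b_t=a(k-t)^+$, and $\hat V=0$ in the other modes attains $4F=a\sum_t\lambda_t$.

Every minimizer thus makes these three sums vanish. In particular, $h_t\ge0$ for all $t$ and $b_{k+1}=0$. It follows that
$$b_1=b_{k+1}+ak-\sum_{t\le k}h_t\le ak.$$

In (EC.1), stay at stage 0 if $D_1(x_0)<0$, abandon otherwise, and act optimally afterward. Since $|D_1(x_0)|=|b_1-an|$ when $z\ne0$,
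$$\mathrm{Gap}\ge\tfrac12\,\mathbb E|D_1(x_0)|\ge\frac{a(n-k)}4\ge\frac{\varepsilon(T-2)}{16}.$$

*Part (c).* Let $w_1,\dots,w_{T-1}$ be independent fair signs, and let $L_t$ be the constants. Set $r_0=0$. For $t\ge1$ and every $x'$, set $r_t(\mathsf O,x',w)=\varepsilon w$ and $r_t(\mathsf M,x',w)=-\varepsilon w$. Then $|V_t^*|\le\varepsilon$ and $V_0^*(x_0)=0$. The penalties in $U$ vanish for every $\hat V$. With foresight, one earns $\varepsilon$ at each of the $T-1$ later stages. ∎

**Proof of Proposition 1.** For $t\ge1$, define
$$\tilde V_t(x,w)=\hat V_t(x,w)+\mathbb E\Big[\sum_{u=t}^{T-1}\Delta_u\;\Big|\;w_t=w\Big],\qquad\tilde V_T=0.$$
Then $F^+=\sum_{t\ge1}\sum_x\mathbb E\tilde V_t(x)$. The definition of $\Delta_t$ gives $\tilde V_t(x)\ge r_t(x,x')+P_t\tilde V_{t+1}(x')$ for all $x'\in N(x)$. Hence $\tilde V\ge V^*$ by backward induction.

The difference $\tilde V-\hat V$ does not depend on the mode, so the greedy successor $x'$ also maximizes $r_t(x,\cdot)+P_t\tilde V_{t+1}(\cdot)$. That maximum is at least $V_t^*(x)$. Therefore
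$$\rho_t(x,x')\le P_t(\tilde V_{t+1}-V_{t+1}^*)(x')\le\sum_{x''}P_t(\tilde V_{t+1}-V_{t+1}^*)(x'').$$
By (EC.2),
$$\mathrm{Loss}\le F^+(\hat V)-\sum_{t\ge1}\sum_x\mathbb EV_t^*(x).$$
For a best uniform approximation of $V^*$, we have $\tilde V_t-V_t^*\le2(T-t)\varepsilon$. At a minimizer of $F^+$, the right side is thus at most $|\mathcal X|\,T(T-1)\varepsilon$. ∎
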